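# Isoclinic rotations minimize the length variance of deep equilibrium networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The variability of a deep equilibrium network (DEQ) depends on the matrix family used to initialize it. We determine how far it can be reduced by the choice of family. We prove a sharp lower bound on the fourth moment of the input-output Jacobian of a wide non-linear DEQ, valid for all rotation invariant ensembles, normal or not. The bound is attained by a scaled isoclinic rotation, an orthogonal matrix which turns every vector through the same angle. For hard-tanh, this initialization keeps the kernel and gain predicted for Gaussian and Haar orthogonal weights, and lowers the divergence at distance $\delta$ from the transition from $\delta^{-4}$ to the optimal $\delta^{-3}$. If the activation has three or more slopes, no rotation invariant ensemble with the usual mean field statistics improves on $\delta^{-4}$.

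## 1 Introduction

A deep equilibrium layer outputs the solution of a fixed point equation (Bai et al., 2019). We study the fully connected layer
$$z^*=\phi(Wz^*)+x,\tag{1}$$
where $W$ is $N\times N$ and $\phi$ acts elementwise. Its response to a change of input is
$$X=\frac{\partial z^*}{\partial x}=(I-DW)^{-1},\qquad D=\operatorname{diag}\phi'(Wz^*).$$

For networks with untied weights, the spread of the singular values of the Jacobian is well understood, and orthogonal initialization is the standard way to control it (Pennington et al., 2017; 2018). Agarwala and Schoenholz (2022) took up the question for DEQs. For linear layers they showed that the *length variance*, a fourth moment of $X$, diverges at the transition with exponent $4$ for Gaussian weights and $3$ for Haar orthogonal weights, against $2$ for untied weights. They proposed optimizing over the matrix family, and suggested antisymmetric and other normal ensembles as candidates.

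The closest general result is due to Haagerup, Kemp and Speicher (2010). They showed that the fourth moment of the resolvent of an $R$-diagonal operator has exponent $4$, unless the operator is a multiple of a Haar unitary. This covers weights which are invariant under separate left and right rotations. Related participation ratios have been computed for particular recurrent network ensembles (Hu and Sompolinsky, 2022; Clark et al., 2023). To our knowledge, the optimum over all ensembles invariant under $W\mapsto QWQ^T$ has not been determined.

We find this optimum in the wide limit. For the linear DEQ:

- We give a tied ensemble with the mean, gain and convergence rate of the Haar ensemble whose Jacobian is a multiple of an isometry.

For the non-linear DEQ:

- We bound the length variance from below in terms of the distribution of slopes and two scalar statistics of the Jacobian. For all values of these data, an isoclinic ensemble gives equality (Theorem 3.3).
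- We show that rotating by the angle $\cos\theta=\sqrt V\,\mathbb E\phi'$, at weight scale $\sqrt V$, reproduces the usual mean field kernel with the least possible length variance (Theorem 3.6).
- We deduce that the optimal exponent is $2$, $3$ or $4$, according as the slopes take one, two or more values. This assumes that the feedback of each unit onto itself stays non-critical (Corollary 3.7).

Freeness of $W$ and $D$ is proved rather than assumed. The paper is theoretical and reports no training experiments.

## 2 Theory of linear DEQs

### 2.1 Variability of outputs

Write $\operatorname{tr}$ for the normalized trace, and set
$$\Gamma=\operatorname{tr}[X^TX],\qquad \Lambda=\operatorname{tr}[(X^TX)^2],\qquad \kappa=\Lambda/\Gamma^2 .$$
For a standard Gaussian vector $\xi$, the squared length $\|X\xi\|^2/N$ has mean $\Gamma$ and variance $2\Lambda/N$. We call $\Gamma$ the *gain*. Up to normalization, $\Lambda$ is the length variance of Agarwala and Schoenholz. We always have $\kappa\ge1$, with equality exactly when $X$ is a multiple of an isometry.

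Take $\phi(u)=u$ and $V=\operatorname{tr}[W^TW]<1$, and put $\delta=1-V$. In the wide limit their formulas give $\Gamma=\delta^{-1}$ for both Gaussian and Haar weights, with $\Lambda=\delta^{-4}$ and $\Lambda=(1+V)\delta^{-3}$ respectively.

Different families have different transitions, so we compare them at equal gain. On this scale the Gaussian and Haar ensembles have $\Lambda\asymp\Gamma^4$ and $\Lambda\asymp\Gamma^3$. Their exponents for symmetric Gaussian weights, $1/2$ for $\Gamma$ and $5/2$ for $\Lambda$, give $\Lambda\asymp\Gamma^5$.

### 2.2 Isoclinic initialization

**Definition 2.1.** Let $N$ be even, let $Q$ be Haar orthogonal, and put
$$S=Q\begin{pmatrix}0&-I\\ I&0\end{pmatrix}Q^T,$$
so that $S^T=-S$ and $S^2=-I$. An *isoclinic ensemble* is $W=w_0I+w_1S$ with fixed real $w_0,w_1$. Equivalently, $W=\sqrt V(\cos\theta\,I+\sin\theta\,S)$.

Choose $\cos\theta=\sqrt V$ and $\sin\theta=\sqrt{1-V}$. Direct multiplication gives
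$$X=(I-W)^{-1}=I+\sqrt{V/\delta}\,S,\qquad X^TX=\delta^{-1}I .$$
Thus $\mathbb Ez^*=x$ and $\Gamma=\delta^{-1}$, and forward iteration contracts by $\sqrt V$ per step, as for Haar weights. However $\Lambda=\delta^{-2}$ at every even width, which is the least value possible at this gain.

## 3 Theory of non-linear DEQs

### 3.1 Basic model and statistics

An *invariant ensemble* is a sequence of random real $N\times N$ matrices $W$ with three properties:

- $QWQ^T$ has the law of $W$ for every orthogonal $Q$.
- $\|W\|\le M$ with probability tending to one, for a constant $M$.
- The normalized trace of each monomial in $W,W^T$ converges in probability to a constant.

The slopes at an equilibrium depend on $W$. The next lemma shows that this dependence does not affect limiting spectra.

**Lemma 3.1.** *Let $W$ be an invariant ensemble. Let $D$ be real diagonal matrices of bounded norm, depending on $W$ in any way, whose empirical laws converge in probability to a law $\nu$. Then $(W,D)$ converges in probability, in joint $*$-moments, to a freely independent pair.*

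The proof is in Appendix A.1. Freeness for finite computations was established by Yang (2020) and by Collins and Hayase (2021). To cover arbitrary equilibria we use concentration and a union bound, as in the uniform freeness results of Jekel and Kunnawalkam Elayavalli (2024).

We call $\nu$ the *slope law*. We also write $(W,D)$ for the *limiting pair*, which generates a von Neumann algebra with trace $\tau$. From now on
$$X=(1-DW)^{-1},\qquad\Gamma=\tau(X^*X),\qquad\Lambda=\tau((X^*X)^2),\qquad\kappa=\Lambda/\Gamma^2,$$
with $\Lambda=\infty$ if there is no inverse in $L^4$. These are moments of the limiting singular value distribution of the Jacobian. When $\tau(X)\neq0$, we define the *self-coupling*
$$b=\tau(WX)/\tau(X).$$
Since $WX$ is the Jacobian of the pre-activation $Wz^*$, the number $b$ measures how much of a unit's output returns to that same unit.

Lower bounds on $\Lambda$ pass to the finite matrices $X_N$. For each $\Lambda'<\Lambda$, we have $\operatorname{tr}[(X_N^TX_N)^2]>\Lambda'$ with probability tending to one. If these fourth moments are bounded in probability, then $\Gamma$, $\tau(X)$ and $\tau(WX)$ are the limits of their finite versions. If in addition the equilibria are linearly stable under forward iteration, then $\tau(X)\ge1/2$, so $b$ is defined. These facts are also proved in Appendix A.1.

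We compute with the usual description of a free product (Voiculescu et al., 1992). A *$W$-letter* is a trace zero element of $L^2$ of the algebra generated by $W$, and a *$D$-letter* is defined likewise. A *word* is a non-empty product of letters of alternating types. We use three facts:

- The words and $1$ span a dense subspace of $L^2$, and words have trace zero.
- Words with different sequences of types are orthogonal.
- For words with the same sequence of types, the inner product is the product of the inner products of corresponding letters.

Unbounded products are taken in the algebra of affiliated operators. There, one-sided inverses are two-sided and multiplication is continuous in measure, so $L^2$-convergent series can be multiplied. The $*$-moments of $(W,D)$ are real, so there is a conjugate-linear automorphism which fixes $W$ and $D$ and conjugates $\tau$. It fixes the operators we construct from them, and hence their traces and inner products are real.

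### 3.2 Gaussian and orthogonal initialization

The limits of the Gaussian and Haar ensembles are $R$-diagonal. The following formula is our baseline. Its leading asymptotics are a case of Theorem 3.11 of Haagerup et al. (2010), and Appendix A.2 gives a short derivation.

**Lemma 3.2.** *Let $W$ be $R$-diagonal with $\tau(W^*W)=V$. Suppose $\chi=V\tau(D^2)<1$, and put $\delta=1-\chi$. Then $b=0$, $\Gamma=\delta^{-1}$, and*
$$\Lambda=\frac{1+\chi}{\delta^3}+\frac{V^2\operatorname{Var}(D^2)+\tau(D^2)^2\operatorname{Var}(W^*W)}{\delta^4}.\tag{2}$$

Here $\operatorname{Var}(W^*W)$ is $V^2$ for Gaussian weights and $0$ for Haar weights. So the Haar ensemble is the best $R$-diagonal one. It nevertheless has the Gaussian exponent $4$ as soon as $D^2$ is not constant.

### 3.3 Lower bound for all ensembles

The bound involves a few scalar statistics. We will see that $R=(1-bD)^{-1}$ exists in $L^4$. The operator $DR$ is the slope corrected for self-coupling. Put
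$$d=\tau(DR),\qquad B=DR-d,\qquad\sigma^2=\tau(B^2).$$
Regress $B^2$ on $1$ and $B$:
$$B^2=\sigma^2+sB+P,\qquad \tau(P)=\tau(PB)=0,\qquad\Pi=\tau(P^2),$$
with $s=0$ if $\sigma=0$. The residual $\Pi$ vanishes exactly when $\nu$ is supported on at most two points. Finally, put
$$r_j=\tau(R^j),\qquad\beta=\tau(BR^2)/r_2,\qquad\omega=\tau((B-\beta)^2R^2)/r_2 .$$
All of these numbers depend only on $\nu$ and $b$.

**Theorem 3.3.** *Let $(W,D)$ be a limiting pair with $D\ne0$, $\Lambda<\infty$ and $\tau(X)\ne0$. Define $g$ by $\Gamma=r_2\,(1+(d^2+\sigma^2)g)$. Then $g\ge0$, and*
$$\kappa\ \ge\ \frac{r_4}{r_2^2}+2\omega g+\Pi g^2+\frac{(s-2\beta)^2\sigma^2g^2}{1+2\sigma^2g}.\tag{3}$$
*With the same slope law, the isoclinic ensemble*
$$W'=b+\frac{da+\sqrt a\,S}{1+d^2a},\qquad a=\frac{g}{1+\sigma^2g},$$
*has the same $\tau(X)$, $b$ and $\Gamma$ as $W$, and gives equality in (3).*

The proof rests on two lemmas. The first puts every Jacobian in a common form, whether or not the Neumann series of $DW$ converges. Factorizations into centered free letters go back to Haagerup (1997) and Lehner (2001). We need a version which starts from an arbitrary, possibly unbounded, inverse. It is proved in Appendix A.3.

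**Lemma 3.4.** *Under the hypotheses of Theorem 3.3, $R$ exists in $L^4$ and $\tau(R)=\tau(X)$. There is a $W$-letter $A\in L^4$ with $\rho:=\sigma^2\|A\|_2^2<1$ such that*
$$X=(1+dA)\,Y R,\qquad Y=\sum_{n\ge0}(BA)^n .\tag{4}$$

Given such a letter, write
$$G=AY,\qquad a=\|A\|_2^2,\qquad g=\|G\|_2^2=\frac a{1-\rho},\qquad k=\sigma^2g=\frac{\rho}{1-\rho}.$$
Note that $Y=1+BG$. The proof below shows that these values of $a$ and $g$ agree with those in the theorem.

The second lemma limits how much a choice of ensemble can cancel. It is proved in Appendix A.4.

**Lemma 3.5.** *For every real $u$ and every $W$-letter $c$,*
$$\|u\,G^*BG+Y^*cY\|_2^2\ \ge\ \frac{u^2kg}{1+2k}.$$
*Equality holds if $c=0$ and $A^*=-A$.*

*Proof of Theorem 3.3.* We expand $X^*X$ in words. From $Y=1+BG$ and $G=AY$,
$$Y^*Y=1+G^*B+BG+G^*(sB+P)G+\sigma^2G^*G,$$
$$G^*G=aY^*Y+Y^*(A^*A-a)Y .$$
Substitute the second identity into the first and solve for $Y^*Y$. Then use
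$$(1+dA)^*(1+dA)=1+d^2a+d(A+A^*)+d^2(A^*A-a).$$
By (4), the result is
$$X^*X=\Gamma_0\,R\big[1+G^*B+BG+G^*(sB+P)G+Y^*c_0Y\big]R .$$
Here $c_0$ is a real linear combination of $A+A^*$ and $A^*A-a$, and
$$\Gamma_0=\frac{1+d^2a}{1-\rho}=1+(d^2+\sigma^2)g .$$

Next write $BR=\beta R+F$. Then $F\perp R$ and $\|F\|_2^2=r_2\omega$. We also have
$$Y^*(A+A^*)Y=G+G^*+2G^*BG .$$
Setting $c=c_0+\beta(A+A^*)$, we obtain
$$X^*X/\Gamma_0=R^2+RG^*F+FGR+RZR,\tag{5}$$
$$Z=G^*PG+(s-2\beta)G^*BG+Y^*cY .$$

The operators $G$, $G^*$ and $Z$ are sums of words which begin and end with $W$-letters. These sums converge absolutely in $L^2$, since they contain $O(n)$ words with $n$ $W$-letters and the norms of those words decay geometrically. For such sums $\xi,\xi'$ and square integrable functions $f_i$ of $D$,
$$\langle f_1\xi f_2,f_3\xi'f_4\rangle=\langle f_1,f_3\rangle\langle\xi,\xi'\rangle\langle f_2,f_4\rangle,$$
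and $f_1\xi f_2$ is orthogonal to all functions of $D$.

Taking the trace in (5) therefore gives $\Gamma=\Gamma_0r_2$, which identifies $g$. Since $F\perp R$, the four terms of (5) are orthogonal, and
$$\kappa=\frac{r_4}{r_2^2}+2\omega g+\|Z\|_2^2 .$$

Each word in $G^*PG$ has one $D$-letter equal to $P$. Every other $D$-letter in $Z$ is $B$, and $P\perp B$. The words of $G^*PG$ are thus orthogonal to each other and to the rest of $Z$, and they contribute $\Pi g^2$. Lemma 3.5 with $u=s-2\beta$ bounds the rest. This proves (3).

For equality, take $A=\sqrt a\,S$ and define $X$ by (4). We have $(W'-b)(1+dA)=A$, so
$$(1-DW')(1+dA)=(1-bD)(1+dA-DRA)=(1-bD)(1-BA).$$
Hence $(1-DW')X=1$. Moreover $X=R+DRGR$ and $W'X=bX+GR$. So $\tau(X)=\tau(R)$, and the self-coupling is $b$. The expansion (5) applies and gives the same gain. Now $A+A^*=0$ and $A^*A=a$, so $c=0$ and Lemma 3.5 holds with equality. $\square$

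The Gaussian and Haar ensembles have $b=0$ and $\Gamma=\delta^{-1}$, where $\delta=1-V\tau(D^2)$. For any ensemble sharing these values, (3) reads
$$\kappa\ \ge\ \kappa_0:=1+2\sigma^2g+\Pi g^2+\frac{s^2\sigma^2g^2}{1+2\sigma^2g},\qquad g=\frac V\delta .\tag{6}$$
In this case $\operatorname{Var}(D^2)=\Pi+(s+2d)^2\sigma^2$. Subtracting (6) from the Haar value given by (2) yields
$$\kappa_{\rm Haar}-\kappa_0=\frac{2g\,\big(d+g\operatorname{Cov}(D,D^2)\big)^2}{1+2\sigma^2g}.$$
This is positive whenever $V>0$, $D\ge0$ and $D\ne0$. For a monotone activation, Haar initialization is suboptimal at every scale below the transition.

### 3.4 Isoclinic initialization

Theorem 3.3 compares ensembles at a given slope law. In an actual DEQ, changing the weights could change that law. We now show that the optimal ensemble for $b=0$ produces the same law which mean field theory predicts for Gaussian and Haar weights. (For Gaussian weights at small scales, a Gaussian process limit was proved by Gao et al., 2023.)

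Let $\phi$ be Lipschitz, and continuously differentiable outside a finite set. On that set, give $\phi'$ any value which it takes elsewhere. Fix finitely many deterministic inputs $x^\mu$ with
$$x^\mu\cdot x^{\mu'}/N\to K_{\mu\mu'},\qquad K_{\mu\mu}=\sigma_x^2,\qquad\mathbf 1\cdot x^\mu/N\to m .$$
Let $q>0$ solve the variance equation of Agarwala and Schoenholz,
$$q=V\big(\mathbb E\phi(h)^2+2m\,\mathbb E\phi(h)+\sigma_x^2\big),\qquad h\sim\mathcal N(0,q).$$
Put $d=\mathbb E\phi'(h)$, $\chi=V\mathbb E\phi'(h)^2$ and $\delta=1-\chi$. If $\chi<1$ then $Vd^2<1$, and we can define
$$W=\sqrt V(\cos\theta\,I+\sin\theta\,S),\qquad\cos\theta=\sqrt V d,\qquad 0<\theta<\pi.\tag{7}$$

**Theorem 3.6.** *Suppose $\chi<1$ and let $W$ be given by (7). The following limits hold in probability as $N\to\infty$ through even integers.*

*(i) There are vectors $z^\mu$ which solve (1) exactly for inputs $\tilde x^\mu$ with $\|\tilde x^\mu-x^\mu\|^2/N\to0$. The joint empirical law of the coordinates of the $Wz^\mu$ converges, with second moments, to that of a centered Gaussian vector $(h^\mu)$. Its covariance is the unique solution with diagonal $q$ of*
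$$C_{\mu\mu'}=V\big(\mathbb E\,\phi(h^\mu)\phi(h^{\mu'})+2m\,\mathbb E\phi(h)+K_{\mu\mu'}\big).\tag{8}$$
*The limiting Jacobian at each $z^\mu$ has $b=0$, $\Gamma=\delta^{-1}$ and $\kappa=\kappa_0$.*

*(ii) Suppose also that $0\le\phi'\le1$ and $Vd<1$. Then (1) has a unique solution for every even $N$ and every input, and*
$$\|X_N\|\le1+\frac{\sqrt V}{1-Vd}.$$
*Part (i) holds with $\tilde x^\mu=x^\mu$, and $\operatorname{tr}[(X_N^TX_N)^2]\to\kappa_0\delta^{-2}$.*

For hard-tanh and ReLU we have $Vd=\chi$, so part (ii) applies all the way to the transition.

The proof, in Appendix B, analyzes the iteration
$$h_{t+1}=\sqrt a\,S\big(\phi(h_t)-d\,h_t+x\big),\qquad a=\frac V{1-Vd^2}.\tag{9}$$
Pairing a trace zero matrix with a non-linearity of zero mean slope is the idea behind orthogonal approximate message passing (Ma and Ping, 2017). Well-posedness in (ii) comes from the monotonicity condition of Winston and Kolter (2020).

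### 3.5 Divergence of the variance

**Corollary 3.7.** *Consider a sequence of pairs as in Theorem 3.3 with $\Gamma\to\infty$. Suppose their slope laws lie in a fixed compact interval and converge to $\nu$. Suppose $b\to b_c$, where $1-b_cu$ has no zero on that interval.*

*(i) If the support of $\nu$ has at least three points, then $\liminf\Lambda/\Gamma^4>0$. For $b_c=0$, the least possible value is $\Pi/\tau(D^2)^2$, evaluated at $\nu$.*

*(ii) If the support consists of two points $u_1\neq u_2$, then $\liminf\Lambda/\Gamma^3>0$. For $b_c=0$, the least possible value is $(u_1-u_2)^2/(2\tau(D^2))$.*

*Proof.* The map $u\mapsto u/(1-b_cu)$ is continuous and injective on the interval. All the coefficients in (3) therefore converge, and $\sigma^2$ and $\omega$ have positive limits. In case (i), so does $\Pi$. Since $g/\Gamma$ has a positive limit, (3) gives both growth rates.

If $b_c=0$, then $g\sim\Gamma/\tau(D^2)$, $\beta\to0$ and $\omega-\sigma^2\to0$. This gives the constant in (i). For (ii), drop $\Pi g^2$ from (3) and note that a two-point law has $2\sigma^2+s^2/2=(u_1-u_2)^2/2$. Isoclinic ensembles with slope law $\nu$ and $b=0$ attain both constants. $\square$

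The table gives the leading behavior of $\Lambda$ as $\delta\to0$, for $b=0$ and $\Gamma=\delta^{-1}$. Here $p\in(0,1)$ is the limiting fraction of units with slope $1$.

| Ensemble | Linear | Slopes in $\{0,1\}$ | Three or more slopes |
|---|---|---|---|
| Gaussian | $\delta^{-4}$ | $\frac1p\,\delta^{-4}$ | $\frac{\tau(D^4)}{\tau(D^2)^2}\,\delta^{-4}$ |
| Haar orthogonal | $2\delta^{-3}$ | $\frac{1-p}p\,\delta^{-4}$ | $\frac{\operatorname{Var}(D^2)}{\tau(D^2)^2}\,\delta^{-4}$ |
| Isoclinic (optimal) | $\delta^{-2}$ | $\frac1{2p}\,\delta^{-3}$ | $\frac{\Pi}{\tau(D^2)^2}\,\delta^{-4}$ |

The middle case occurs for hard-tanh with any $\sigma_x>0$. Indeed $\chi=q\,\mathbb P(|h|<1)/(\mathbb E\phi(h)^2+\sigma_x^2)$ is continuous in $q$ and runs from $0$ to $\infty$. It first reaches $1$ at a finite positive $q$, where $0<p<1$.

For tanh the exponent cannot be lowered, but the leading constant is multiplied by $\Pi/\operatorname{Var}(D^2)$ relative to Haar weights. As $q\to0$ this ratio tends to $0$, since $\Pi=O(q^4)$ and $\operatorname{Var}(D^2)\sim8q^2$. As $q\to\infty$ it tends to $1/15$. This follows from $\Pi=\operatorname{Var}(D^2)-\operatorname{Cov}(D,D^2)^2/\sigma^2$ and the values $\int\operatorname{sech}^{2j}=\frac43,\frac{16}{15},\frac{32}{35}$ for $j=2,3,4$.

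Some condition on $b$ is needed in the corollary. If $W=(1-\epsilon)I$ and $D$ is a projection of trace $p$, then $\Gamma\to\infty$ while $\kappa\to1/p$ as $\epsilon\to0$. In that example the units do not interact at all. Theorem 3.3 still applies to it.

## 4 Conclusions

### 4.1 Practical implications

At a given slope law, self-coupling and gain, the search over rotation invariant ensembles reduces to two numbers, a scale and an angle. Neither a richer spectrum nor non-normality can lower the length variance further. The prescription (7) keeps the scale, kernel and gain predicted for Haar weights, and it requires only the mean slope of the activation.

The choice of solver matters for $V>1$. If more than half the units have slope $1$, their coordinate subspace contains a non-zero $S$-invariant subspace. Then $DW$ has an eigenvalue of modulus $\sqrt V$, and plain forward iteration is unstable. Iteration (9) has the same cost per step. In the wide limit its squared residual decays at rate $(\chi-Vd^2)/(1-Vd^2)\le\chi$.

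### 4.2 Future directions

Outside the range of Theorem 3.6(ii), we obtained equilibria only for slightly perturbed inputs, and we controlled only the limiting singular value distribution. Removing the perturbation and excluding outlying singular values remain open. The angle in (7) is also tuned to inputs of a common norm and mean. Finally, whether the smaller variance at initialization makes training more stable is a question for experiment.

## A Free probability calculations

### A.1 Passing to the wide limit

We use two published facts.

- If $W_0$ and $D$ are deterministic matrices of bounded norm with convergent $*$-moments, and $Q$ is Haar orthogonal, then $QW_0Q^T$ and $D$ are asymptotically free in expectation (Collins and Śniady, 2006).
- On either component of $O(N)$, a function which is $L$-Lipschitz in Hilbert–Schmidt norm deviates from its mean by more than $\epsilon$ with probability at most $2e^{-cN\epsilon^2/L^2}$, for $N\ge3$ and an absolute constant $c>0$ (Meckes, 2019, Chapter 5).

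*Proof of Lemma 3.1.* Fix a monomial $f$ in $W,W^T,D$. For deterministic $W_0$ and diagonal $D$ of norm at most $M$, let $\Delta(Q,D)$ be $\operatorname{tr}f(QW_0Q^T,D)$ minus the value predicted by freeness. That value is a fixed polynomial in the separate moments of $W_0$ and $D$.

The first fact gives $\mathbb E\Delta\to0$ uniformly in $W_0$ and $D$. Otherwise a violating sequence would have a subsequence with convergent moments. The means of $\Delta$ on the two components of $O(N)$ differ by $O(1/N)$, because conjugating $W_0$ by a reflection changes it by a matrix of rank at most two.

The function $\Delta$ is $O(N^{-1/2})$-Lipschitz in $Q$. Hence $\mathbb P(|\Delta|>\epsilon)\le2e^{-c'\epsilon^2N^2}$ for large $N$. It is also $O(1)$-Lipschitz in $D$ for the operator norm, and the diagonal matrices of norm at most $M$ have an $\epsilon$-net of size at most $(1+2M/\epsilon)^N$. A union bound gives $\sup_D|\Delta|\to0$ in probability, uniformly in $W_0$.

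An invariant ensemble has the law of $QW_0Q^T$, with $W_0$ a copy of $W$ independent of $Q$. The supremum over $D$ is a function of $W$ alone, so the conclusion holds however $D$ is chosen. $\square$

We now check the finite width statements of Section 3.1. By the lemma, the singular value distribution of $L_N=I-DW$ converges. Testing against bounded truncations of $u^{-4}$ gives the lower bound on $\operatorname{tr}[(X_N^TX_N)^2]$.

Next put $X_{N,\epsilon}=(L_N^TL_N+\epsilon)^{-1}L_N^T$. Its joint moments with $W$ converge, by polynomial approximation. Comparing singular values gives
$$\operatorname{tr}\big[(X_N-X_{N,\epsilon})^T(X_N-X_{N,\epsilon})\big]\le\tfrac\epsilon4\operatorname{tr}[(X_N^TX_N)^2],$$
and the same inequality holds for the limiting pair. If the fourth moments are bounded in probability, it follows that $\operatorname{tr}X_N$, $\operatorname{tr}[WX_N]$ and $\operatorname{tr}[X_N^TX_N]$ converge to their free values. If every eigenvalue $\lambda$ of $DW$ has $|\lambda|<1$, then $\operatorname{Re}(1-\lambda)^{-1}>1/2$, and so $\operatorname{tr}X_N>1/2$.

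### A.2 The $R$-diagonal case

*Proof of Lemma 3.2.* We may take $W=U_1HU$, where $U_1,U$ are Haar unitaries, $H\ge0$, and $U_1,U,H,D$ are free. Then $J=DW=TU$, where $T=DU_1H$ has trace zero, is free from $U$, and has $\|T\|_2^2=\chi$. In this proof, words are taken with respect to the pair $(T,U)$.

The powers of $J$ are orthogonal, so $X=\sum_nJ^n$ converges in $L^2$. This gives $\Gamma=\delta^{-1}$ and $\tau(X)=1$. Multiplying $U$ by a phase shows that $\tau(WJ^n)=0$ for all $n$, so $b=0$.

From $JX=X-1$ we get
$$\delta X^*X=X+X^*-1+X^*U^*(T^*T-\chi)UX .$$
The last term is the sum over $j,l\ge0$ of the words $(U^*T^*)^jU^*(T^*T-\chi)U(TU)^l$. Since $U\perp U^*$, these are mutually orthogonal. Their lengths are odd, so they are also orthogonal to the powers of $J$ and $J^*$. Therefore
$$\delta^2\Lambda=\frac{1+\chi}\delta+\frac{\operatorname{Var}(J^*J)}{\delta^2}.$$
Freeness of $D^2$ and $WW^*$ gives $\operatorname{Var}(J^*J)=V^2\operatorname{Var}(D^2)+\tau(D^2)^2\operatorname{Var}(W^*W)$. $\square$

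### A.3 Factorization of the Jacobian

*Proof of Lemma 3.4.* Let $\mathcal H_W$ and $\mathcal H_D$ be the closed spans of the words ending in a $W$-letter and in a $D$-letter. Then $L^2=\mathbb C1\oplus\mathcal H_W\oplus\mathcal H_D$. Left multiplication by $W$ preserves $\mathbb C1\oplus\mathcal H_W$ and $\mathcal H_D$. Left multiplication by $D$ preserves $\mathbb C1\oplus\mathcal H_D$ and $\mathcal H_W$.

Put $t=\tau(X)$ and decompose
$$X=t+X_W+X_D,\qquad WX=bt+\xi_W+\xi_D .$$
The invariances above give $bt+\xi_W=W(t+X_W)$. Applied to $X=1+D(WX)$, they give $X_W=D\xi_W$. Hence $\xi=\xi_W/t\in\mathcal H_W$ satisfies
$$(1-WD)\xi=W-b .$$
The operator $1-WD$ has inverse $X'=1+WXD$, and $DX'=XD$. So $\xi=X'(W-b)$, and
$$X(1-bD)=1+XD(W-b)=1+D\xi .\tag{10}$$

Let $R$ be the conditional expectation of $X$ onto the algebra of $D$. Then $R\in L^4$ and $\tau(R)=t$. Since $D\xi\in\mathcal H_W$, equation (10) gives $R(1-bD)=1$.

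Now define $G=(1-bD)\xi\in\mathcal H_W\cap L^4$. By (10) and the equation for $\xi$,
$$G=(1-bD)X'(W-b)=(W-b)X(1-bD).\tag{11}$$
Apply the same construction to the pair $(W^*,D)$. Its Jacobian is $X'^*$. It has the same $t$ and $b$, because $\tau(X')=t$ and $X'W=WX$. By (11) the construction produces $G^*$. Thus $G^*\in\mathcal H_W$ as well, and $G$ is a sum of words which both begin and end with $W$-letters.

It follows that $Y:=1+BG$ is $1$ plus a sum of words beginning with $D$-letters, and that $\|Y\|_2^2=1+\sigma^2\|G\|_2^2$. Since $D\xi=DRG$, equations (10) and (11) become
$$X=(Y+dG)R,\qquad\big(1-d(W-b)\big)G=(W-b)Y .\tag{12}$$

Let $A$ be the conditional expectation of $G$ onto the algebra of $W$. It lies in $L^4$ and has trace zero. The conditional expectation of $Y$ is $1$, so (12) gives $(1-d(W-b))A=W-b$. Consequently $(1-d(W-b))(1+dA)=1$. The first factor is therefore invertible, and (12) gives $G=AY$.

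Taking norms, $\|G\|_2^2=\|A\|_2^2(1+\sigma^2\|G\|_2^2)$, which forces $\rho<1$. Finally, iterate $Y=1+BAY$. The remainder $(BA)^nY$ has squared norm $\rho^n\|Y\|_2^2\to0$, and (4) follows. $\square$

### A.4 The limit on cancellation

*Proof of Lemma 3.5.* If $k=0$ then $G^*BG=0$ and both claims are immediate. Assume $k>0$. We will show that the test vector
$$\Theta=G^*BG-k(G+G^*)$$
is orthogonal to $Y^*cY$ for every $c$.

For $j+l\ge1$, let $w_{j,l}$ be the word with $j$ letters $A^*$ followed by $l$ letters $A$, consecutive ones being separated by $B$. Then
$$G=\sum_{l\ge1}w_{0,l},\qquad G^*=\sum_{j\ge1}w_{j,0},\qquad G^*BG=\sum_{j,l\ge1}w_{j,l}.$$
Put $\alpha=\tau(A^2)/a\in[-1,1]$. If $j+l=j'+l'=n$, then
$$\langle w_{j,l},w_{j',l'}\rangle=a\rho^{n-1}\alpha^{|j-j'|}.$$
Words of different lengths are orthogonal. Recall that $k=\sum_{j\ge1}\rho^j$. Summing geometric series gives
$$\langle G,G^*\rangle=\eta:=\frac{a\alpha}{1-\rho\alpha},\qquad\langle G^*BG,G\rangle=\langle G^*BG,G^*\rangle=k\eta,$$
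$$\|G^*BG\|_2^2=\sum_{j,l\ge1}a\rho^{j+l-1}+2\sum_{j,i,l\ge1}a\rho^{j+i+l-1}\alpha^i=kg+2k^2\eta .$$
The parameter $\eta$ cancels from the two quantities we need:
$$\langle G^*BG,\Theta\rangle=kg,\qquad\|\Theta\|_2^2=kg(1+2k).$$

Now expand $Y^*cY=\sum_{n,n'\ge0}(A^*B)^nc\,(BA)^{n'}$, and pair each term with the words $w_{j,l}$ of the same length. The letter $c$ faces an $A$ exactly when $n=j+i$ with $i\ge0$. In that case $l\ge1$, and the inner product is
$$\langle c,A\rangle\,\rho^j(\rho\alpha)^i\rho^{n'} .$$
The coefficient of this $w_{j,l}$ in $\Theta$ is $-k$ for $j=0$ and $1$ for $j\ge1$. For fixed $i$ and $n'$, the sum over $j$ therefore carries the factor $-k+\sum_{j\ge1}\rho^j=0$. The pairings in which $c$ faces an $A^*$ cancel in the same way, reading words from the right. Hence $\langle Y^*cY,\Theta\rangle=0$.

By Cauchy–Schwarz,
$$\|uG^*BG+Y^*cY\|_2^2\ge\frac{(ukg)^2}{kg(1+2k)}=\frac{u^2kg}{1+2k}.$$
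If $A^*=-A$, then $\alpha=-1$ and $\eta=-g/(1+2k)$. So $\|G^*BG\|_2^2=kg/(1+2k)$, which is the equality case. $\square$

## B Isoclinic DEQ theory

This appendix proves Theorem 3.6. Put $\psi(u)=\phi(u)-du$, $\sigma^2=\mathbb E\psi'(h)^2$, $a=V/(1-Vd^2)$ and $A=\sqrt a\,S$. Then
$$W(I+dA)=A,\qquad a=V(1+ad^2),\qquad\rho:=a\sigma^2=\frac{\chi-Vd^2}{1-Vd^2}<1 .$$

### B.1 The covariance map

For centered jointly Gaussian $u,u'$ with variances $q$ and covariance $c$, define
$$\Phi_{\mu\mu'}(c)=a\big(\mathbb E\psi(u)\psi(u')+2m\,\mathbb E\phi(h)+K_{\mu\mu'}\big).$$
Gaussian integration by parts gives $\mathbb E\psi(u)\psi(u')=\mathbb E\phi(u)\phi(u')-d^2c$. Since $a=V(1+ad^2)$, the equation $\Phi_{\mu\mu'}(c)=c$ is equivalent to (8). In particular $\Phi_{\mu\mu}(q)=q$.

By Cauchy–Schwarz, $\Phi_{\mu\mu'}$ maps $[-q,q]$ into itself. In terms of the Hermite coefficients of $\psi$,
$$\mathbb E\psi(u)\psi(u')=\sum_j\psi_j^2(c/q)^j,\qquad\sum_jj\psi_j^2=q\sigma^2 .$$
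So $\Phi_{\mu\mu'}$ is $\rho$-Lipschitz and has a unique fixed point.

### B.2 Statistics of the iteration

Start (9) from vectors $h_0^\mu$ with independent $\mathcal N(0,q)$ entries, independent of $S$. Write $v\approx v'$ if $\|v-v'\|^2/N\to0$ in probability.

We claim that, up to any fixed time, there are vectors $\hat h_t^\mu\approx h_t^\mu$ which form a centered Gaussian array with independent, identically distributed rows. Every entry has variance $q$, the vectors at time $0$ are independent of the later ones, and
$$\operatorname{Cov}(\hat h^\mu_{t+1},\hat h^{\mu'}_{t'+1})=\Phi_{\mu\mu'}\big(\operatorname{Cov}(\hat h_t^\mu,\hat h_{t'}^{\mu'})\big).\tag{13}$$

We adapt the conditioning method of Bolthausen (2014). Process the queries $y=\psi(\hat h_t^\mu)+x^\mu$ one at a time, in order of $t$, and construct for each an output $\hat h\approx Ay$. Since $\psi$ is Lipschitz and $A$ is bounded, this gives $\hat h_t^\mu\approx h_t^\mu$ by induction.

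We keep a list of retained queries $y_j$, with outputs $\hat h_{(j)}$, and reveal $S$ only on $\mathcal E=\operatorname{span}\{y_j,Sy_j\}$. This space is $S$-invariant. Given the past, the restriction of $S$ to $\mathcal E^\perp$ has a law invariant under orthogonal conjugation. As part of the induction, we maintain that the normalized Gram matrix of the $y_j$ has a non-singular limit, and that $y_j\cdot Sy_l/N\to0$ for all $j,l$.

Let $y$ be the next query. By the law of large numbers, its normalized inner products with itself and with earlier queries converge to $1/a$ times the corresponding values of $\Phi$. Because $\mathbb E\psi'(h)=0$, Gaussian integration by parts gives $y\cdot\hat h_{(j)}/N\to0$. Hence $y\cdot Sy_j/N\to0$.

Choose constants $c_j$ such that $v=y-\sum_jc_jy_j$ is asymptotically orthogonal to every $y_j$. Then $v$ is also asymptotically orthogonal to every $Sy_j$. Since the limiting Gram matrix is non-singular, $v\approx v'$, where $v'$ is the projection of $v$ onto $\mathcal E^\perp$. Let $\gamma^2=\lim\|v\|^2/N$.

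- If $\gamma=0$, do not retain $y$, and output $\sum_jc_j\hat h_{(j)}$.
- If $\gamma>0$, retain $y$. Given the past, $Sv'/\|v'\|$ is uniform on the unit sphere of $(\mathcal E+\mathbb Rv')^\perp$, a subspace of bounded codimension. Supplying an independent radius and the missing coordinates gives a standard Gaussian vector $\zeta$, independent of the past, with $Sv\approx\gamma\zeta$. Output $\sum_jc_j\hat h_{(j)}+\sqrt a\,\gamma\zeta$.

In both cases the output is $\approx Ay$, and the covariance of the outputs is $a$ times the limiting Gram matrix of the queries. This is (13). The variance remains $q$ because $\Phi_{\mu\mu}(q)=q$. The Gram matrix of the retained queries stays non-singular because we retain $y$ only when $\gamma>0$. Antisymmetry gives $y\cdot Sy=0$ and $y_j\cdot Sy/N\to0$. This completes the induction.

### B.3 Equilibria and their Jacobians

*Part (i).* Suppress $\mu$ and put $z_{t+1}=(I+dA)(\psi(h_t)+x)$. Then $Wz_{t+1}=h_{t+1}$, and
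$$z_{t+1}-\phi(Wz_{t+1})-x=\psi(h_t)-\psi(h_{t+1}).$$
By (13) and the contraction property, $\lim_N\|h_{t+1}-h_t\|^2/N\le2q\rho^t$. Likewise, the covariances between different inputs converge as $t\to\infty$ to the solution of (8).

Let $t=t_N\to\infty$ sufficiently slowly, and set $z=z_{t_N}$ and $\tilde x=z-\phi(Wz)$. Then $\tilde x\approx x$, and the empirical laws converge as stated.

The function $\phi'$ is bounded and almost everywhere continuous, so the slope law is that of $\phi'(h)$. By Lemma 3.1, $W$ and $D$ are free in the limit. Moreover $W=A(I+dA)^{-1}$ is the ensemble $W'$ of Theorem 3.3 with $b=0$. The equality computation in that proof uses only $\rho<1$. It gives self-coupling $0$, $g=a/(1-\rho)=V/\delta$, $\Gamma=\delta^{-1}$ and $\kappa=\kappa_0$.

*Part (ii).* Let $D$ be any diagonal matrix with $0\le D\le I$. Suppose $(I-DW)v=w$, and put $u=v-w=DWv$. Since $D^2\le D$ and the symmetric part of $W$ is $Vd\,I$,
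$$\|u\|^2\le u\cdot Wv=Vd\,\|u\|^2+u\cdot Ww .$$
Hence $\|v\|\le L\|w\|$ with $L=1+\sqrt V/(1-Vd)$. This is the bound on $X_N$.

Taking the entries of $D$ to be secant slopes of $\phi$, the map $f(z)=z-\phi(Wz)$ satisfies
$$\|z-z'\|\le L\,\|f(z)-f(z')\| .$$
So $f$ is injective with closed range. Its range is open by invariance of domain, and therefore $f$ is a bijection.

The same inequality shows that the exact equilibrium $f^{-1}(x)$ is $\approx$ the vector $z$ from part (i). It thus has the same limiting statistics. Since $\|X_N\|\le L$, convergence of the singular value distribution implies convergence of the fourth moment. $\square$
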